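# The Inertia Bound 1/3 Fails in ℓ_p for Every p ≠ 2, with a Sharp Quadratic Defect near p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan and Wang proved strong convergence of an inertial viscosity splitting method in Banach spaces under a summability condition on the iterates, and tested it with constant inertia in $\ell_3$. We study the critical constant inertia $\alpha^*(p)$ in $\ell_p$, $1<p<\infty$, when that condition is removed and the method has no forward operator and no relaxation. We prove that $\alpha^*(p)$ is strictly below the Hilbert space value $1/3$ for every $p\ne2$. On compact ranges of $p$, the defect $1/3-\alpha^*(p)$ has exact order $(p-2)^2$. We also prove that $\alpha^*(p)\to0$ as $p\to1$. The counterexamples are Lipschitz, strongly accretive operators for which the inertial iteration has an attracting cycle.

**Keywords:** Banach spaces; inertial method; viscosity method; accretive operators; counterexample

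**MSC:** 47H06; 47H09; 47J25; 65L20

## 1. Introduction

All spaces below are real, $1<p<\infty$, and $p'$ is the conjugate exponent. We measure the distance from the Hilbert case by
$$\theta=|1-2/p|.$$

Let $E$ be a Banach space, $A:E\to E$ inverse strongly accretive, and $B:E\to2^E$ m-accretive, with resolvents $J^B_r=(I+rB)^{-1}$. Splitting methods solve the inclusion $0\in(A+B)x$ by alternating steps with $A$ and $J_r^B$.

In 2001, Alvarez and Attouch [1] studied the inertial proximal point method
$$x_{n+1}=J^B_{r_n}\big(x_n+\alpha_n(x_n-x_{n-1})\big)$$
in Hilbert spaces. They obtained weak convergence for every constant inertia in $[0,1/3)$, with no assumption on the iterates. Moudafi and Oliny [2] and Lorenz and Pock [3] added a forward step. Further parameter conditions in Hilbert spaces appear in [4,5].

In 2019, Pan and Wang [6] considered, in uniformly convex and uniformly smooth spaces, the method
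$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)J^B_{r_n}(w_n-r_nAw_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\end{cases}\tag{1}$$
where $f$ is a contraction, $\beta_n\in(0,1)$ and $\alpha_n,\delta_n\in[0,1)$. Their strong convergence theorem assumes:

- (i) $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$;
- (ii) $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (iii) $0<\liminf r_n<\limsup r_n<\bar r$, where $\bar r$ depends on $A$ and $E$ and is arbitrary if $A=0$;
- (iv) $\limsup\delta_n<1$.

Their experiment uses constant inertia in $\ell_3$, and they leave the best choice of inertia open. Since (i) involves the unknown iterates, it is natural to ask whether $\alpha_n\equiv\alpha<1/3$ can replace it.

Call $\alpha\in[0,1)$ *admissible* for $\ell_p$ if (1), with $A=0$, $\delta_n=0$ and $\alpha_n\equiv\alpha$, converges strongly to a zero of $B$ for all of the following data: an m-accretive $B$ having a zero, a contraction $f$, starting points $x_0,x_1$, weights satisfying (ii), and steps in a compact subset of $(0,\infty)$. Let $\alpha^*(p)$ be the infimum of the inadmissible values. We prove
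$$c\,\theta^2\le\tfrac13-\alpha^*(p)\le C\theta^2,$$
where $C$ is absolute and $c>0$ is uniform on compact ranges of $p$. We also prove
$$\alpha^*(p)\le C\sqrt{(p-1)\log\tfrac1{p-1}}\qquad(1<p\le4/3).$$
To our knowledge, the published literature does not decide whether the bound $1/3$ survives in $\ell_3$ or for $p$ near $2$.

Several ideas come from earlier work. Attracting cycles were used against the heavy-ball method in [7,8]. Dispersive linear difference schemes are known to amplify $L_p$ norms for $p\ne2$ [9], and boundedness of multistep methods in general norms is studied in [10]. Our construction feeds a finite amplification back through a nonlinear contraction, which makes it persist. It uses a discretized delay, as in convolution quadrature [11], and the Talbot effect for cubic dispersion [12]. The convergence proof follows the ideas of G-stability [13] and storage functions [14]. The construction for $p\to1$ uses level sets in the spirit of [15].

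## 2. Preliminaries

A *contraction* is a map with Lipschitz constant less than $1$. Write $t^{\langle s\rangle}=|t|^s\operatorname{sgn}t$. On $L_p(\mu)$ put
$$j_px=x^{\langle p-1\rangle},\qquad D(x,y)=\tfrac1p\|x\|^p+\tfrac1{p'}\|y\|^p-\langle x,j_py\rangle .$$
An operator $B$ is *accretive* if $\langle u-v,j_p(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *strongly accretive* if this expression is at least $c\|x-y\|^p$ for some $c>0$. An accretive operator is *m-accretive* if $I+rB$ is onto for all $r>0$.

For a sequence $u$ define
$$(\Lambda_\alpha u)_n=u_n-(1+\alpha)u_{n-1}+\alpha u_{n-2}.$$
This operator multiplies $(e^{in\xi})_n$ by
$$\hat\Lambda(\xi)=1-(1+\alpha)e^{-i\xi}+\alpha e^{-2i\xi}=i(1-\alpha)\xi+\frac{1-3\alpha}2\xi^2+i\frac{7\alpha-1}6\xi^3+O(\xi^4),\tag{2}$$
uniformly in $\xi\in\mathbb R$ and $\alpha\in[0,1]$. Moreover,
$$\operatorname{Re}\hat\Lambda(\xi)=(1-\cos\xi)(1-\alpha-2\alpha\cos\xi).\tag{3}$$

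Our counterexamples have the following robust form.

**Definition 1.** A number $\alpha\in(0,1)$ is *unstable* for $\ell_p$ if, for every $r>0$, there are $\varepsilon\in(0,r)$ and a Lipschitz, strongly accretive, m-accretive $B:\ell_p\to\ell_p$ having a zero, with this property. For every contraction $f$ and all sequences with $\beta_n\to0$, $\delta_n\to0$ and $|r_n-r|\le\varepsilon$, there is a nonempty open set of pairs $(x_0,x_1)$ from which (1), with $A=0$ and $\alpha_n\equiv\alpha$, does not converge even weakly.

An unstable value is inadmissible. The steps in Definition 1 may be constant or may satisfy (iii).

We use the Riesz–Thorin theorem and McShane's extension theorem for real Lipschitz functions, together with five quoted lemmas.

**Lemma 1** ([16])**.** *Let $m=\max(p,2)$ and $\nu=\min(p-1,1)$. For $x,y\in L_p(\mu)$ of norm at most $R$,*
$$D(x,y)\ge c_pR^{p-m}\|x-y\|^m,\qquad \|j_px-j_py\|\le C_pR^{p-1-\nu}\|x-y\|^\nu .$$
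*If $p\le2$, then also $D(x,y)\le C_p\|x-y\|^p$.*

**Lemma 2** ([17])**.** *Let $B$ be m-accretive on a uniformly smooth space, with $B^{-1}(0)\neq\emptyset$. Then $J_t^Bu\to Qu$ strongly as $t\to\infty$, where $Q$ is the sunny nonexpansive retraction onto $B^{-1}(0)$.*

**Lemma 3** ([18])**.** *Suppose that $s_n,\eta_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and*
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\tau_n,\qquad s_{n+1}\le s_n-\eta_n+o(1).$$
*If $\limsup\tau_{n_k}\le0$ along every subsequence with $\eta_{n_k}\to0$, then $s_n\to0$.*

**Lemma 4** ([19])**.** *For every prime $q>3$ and integer $l$, we have $\big|\sum_{k=0}^{q-1}e^{2\pi i(k^3+lk)/q}\big|\le2\sqrt q$.*

**Lemma 5** ([20])**.** *Let $T_\zeta$ be an entire matrix function, bounded on $0\le\operatorname{Re}\zeta\le1$. Suppose that $\|T_\zeta\|_{2\to2}\le1$ for $\operatorname{Re}\zeta=0$ and $\|T_\zeta\|_{\infty\to\infty}\le K$ for $\operatorname{Re}\zeta=1$. Then $\|T_\theta\|_{s\to s}\le K^\theta$, where $s=2/(1-\theta)=\max(p,p')$.*

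We prove the remaining lemmas. The first collects two standard facts.

**Lemma 6.** *(a) The radial retraction of $\ell_p^d$ onto a ball centred at $0$ is $2^\theta$-Lipschitz.*

*(b) Given a contraction $G$ of $\ell_p^d$ and a finite set $Z$, there is a contraction that equals $G(z)$ on a neighbourhood of each $z\in Z$.*

**Proof.** (a) Outside the ball, the derivative is a multiple, by a factor in $(0,1)$, of $x\mapsto x-\langle x,j_pe\rangle e$ with $\|e\|_p=1$. By continuity we may assume that $e$ has no zero coordinate. Coordinatewise division by $e$ turns this map into $I-\mathbb E$ on $L_p$ of the probability measure $|e|^p$. The norm of $I-\mathbb E$ is at most $1$ on $L_2$ and at most $2$ on $L_1$ and $L_\infty$. Interpolation gives (a).

(b) On small disjoint balls around the points $z\in Z$, precompose $G$ with $x\mapsto z+\chi(\|x-z\|)(x-z)$. Here $\chi$ is nondecreasing, vanishes near $0$, reaches $1$ before the boundary, and satisfies $t\chi'(t)\le\kappa$. A logarithmic cutoff achieves this for any $\kappa>0$. The Lipschitz constant grows by a factor of at most $1+\kappa$. $\square$

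**Lemma 7.** *Let $\alpha\in(0,1)$, $M>0$, and let $G$ be a contraction of $\ell_p^d$. If a nonconstant periodic sequence satisfies*
$$(\Lambda_\alpha u)_n+M(u_n-Gu_n)=0\qquad(n\in\mathbb Z),\tag{4}$$
*then $\alpha$ is unstable for $\ell_p$.*

**Proof.** By Lemma 6(b), assume that $G$ is constant near each $u_n$. Regard $G$ as a contraction of $\ell_p$ by first projecting onto the first $d$ coordinates, and put $B=(M/r)(I-G)$. This operator is Lipschitz and strongly accretive. By the contraction principle, it has a zero and every $I+tB$, $t\ge0$, is bijective.

By (4), $J_r^B$ maps $(1+\alpha)u_n-\alpha u_{n-1}$ to $u_{n+1}$. For $w$ near the former point and $r_n$ near $r$, local constancy of $G$ gives
$$J^B_{r_n}w=\frac{w+M_nGu_{n+1}}{1+M_n},\qquad M_n=Mr_n/r .$$
Put $e_n=x_n-u_n$. As long as $e_n$ and $e_{n-1}$ are small,
$$e_{n+1}=\frac{(1+\alpha)e_n-\alpha e_{n-1}}{1+M}+O(|r_n-r|+\delta_n)+O(\beta_n),\tag{5}$$
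where only the last constant depends on $f$.

Both roots of $(1+M)\zeta^2-(1+\alpha)\zeta+\alpha$ lie in the open unit disc, because the polynomial is positive at $\pm1$ and $\alpha<1+M$. The linear part of (5) is therefore a contraction in an equivalent norm on $\ell_p\times\ell_p$. Fix a small open ball about $0$ in that norm. If $\varepsilon$ is small, this ball is invariant for $(e_{n-1},e_n)$ from some index $n_0$ on. A trajectory that stays in it follows the nonconstant cycle closely, so one of its first $d$ coordinates does not converge.

Finally, $\delta_nI+(1-\delta_n)J^B_{r_n}=(I+\delta_nr_nB)J^B_{r_n}$ is bijective. Since $\alpha>0$ and $\beta_n<1$, any pair $(x_n,x_{n+1})$ determines $y_n$, $w_n$ and $x_{n-1}$. Hence the continuous map $(x_0,x_1)\mapsto(e_{n_0-1},e_{n_0})$ is onto, and the preimage of the ball is open and nonempty. $\square$

**Lemma 8.** *Let $\alpha\in(0,1)$, $X>0$, and let $g$ be a nonconstant $P$-periodic sequence in $\ell_p^q$. If a contraction $N$ of $\ell_p^q$ satisfies*
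$$N\big((e^{-X\Lambda_\alpha}g)_n\big)=g_n\qquad(n\in\mathbb Z),$$
*then the hypothesis of Lemma 7 holds.*

**Proof.** By Lemma 6(b), assume that $N$ is constant near each point $(e^{-X\Lambda_\alpha}g)_n$. For a large integer $k$, put $M=k/X$ and $u^j=(I+\Lambda_\alpha/M)^{-j}g$ for $0\le j\le k$. These operators act on the finite-dimensional space of $P$-periodic sequences, so $u^k\to e^{-X\Lambda_\alpha}g$ as $k\to\infty$. For large $k$ we therefore have
$$Nu^k_n=u^0_n,\qquad \Lambda_\alpha u^j+M(u^j-u^{j-1})=0\quad(1\le j\le k).$$
For $\varrho<1$ close to $1$, the map
$$G(a^1,\dots,a^k)=\varrho\,\big(N(\varrho^{-k}a^k),a^1,\dots,a^{k-1}\big)$$
is a contraction of $\ell_p^{kq}$. The nonconstant sequence $(\varrho u^1_n,\dots,\varrho^ku^k_n)$ satisfies (4). $\square$

**Lemma 9.** *There is an absolute constant $C_1\ge1$ with the following property. If $C_1\theta^2\le1/4$ and $\bar\alpha=(1-C_1\theta^2)/3$, then every finitely supported real sequence $y$ satisfies*
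$$\sum_n(\Lambda_{\bar\alpha}y)_n\,y_n^{\langle p-1\rangle}\ge0 .$$

**Proof.** All implied constants are absolute. Assume $y\ne0$ and put
$$z_n=y_n^{\langle p/2\rangle},\quad d_n=z_n-z_{n-1},\quad a^2=\sum d_n^2,\quad b^2=\sum(d_{n+1}-d_n)^2 .$$
Then $0<b\le2a$. Put $x_n=z_{n-1}/d_n$. Terms involving $x_n$ are omitted when $d_n=0$.

*Step 1: two summation estimates.* Let $w$ be a $C^1$ function with $w$ and $xw'$ bounded. Set $W(z,d)=d^2w(z/d)$ and $W(z,0)=0$. Then
$$\sum d_n^2\big(w(x_n+1)-w(x_n)\big)=\sum\big(W(z_n,d_n)-W(z_n,d_{n+1})\big),\tag{6}$$
and $\partial_dW=d\,(2w(x)-xw'(x))$ at $x=z/d$.

First take $w(x)=\arctan(x/R)$ with $R\ge1$. Here $|2w-xw'|\le4$ and $w(x+1)-w(x)\ge R/(3(R^2+x^2))$. Thus (6) gives
$$\sum d_n^2\frac R{R^2+x_n^2}\le24\,ab.\tag{7}$$

Next let $L=2a/b\geq 1$ and take
$$w(x)=\frac12\log\frac{L^2+x^2}{1+x^2}=\int_1^L\frac{R\,dR}{R^2+x^2}.$$
By Cauchy–Schwarz,
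$$w(x)^2\le2\int_1^L\frac R{R^2+x^2}\sqrt{L/R}\,dR .$$
Together with (7), this yields $\sum d_n^2w(x_n)^2\le96\,abL=192\,a^2$.

We have $|w'|\le1$ and $|xw'|\le1$. Hence $|\partial_dW|\le|d|(2w(z/d)+1)$, and this bound increases with $|d|$. The right side of (6) is therefore at most
$$\sum|d_{n+1}-d_n|\Big(|d_n|\big(2w(x_n)+3\big)+|d_{n+1}|\big(2w(x_{n+1})+1\big)\Big)=O(ab)$$
in absolute value. On the other hand,
$$w(x+1)-w(x)=-\frac x{1+x^2}+O\Big(\frac1{1+x^2}+\frac1L\Big).$$
Using (7) with $R=1$ and $a^2/L=ab/2$, we obtain
$$\sum d_n^2\frac{x_n}{1+x_n^2}=O(ab).\tag{8}$$

*Step 2: expansion of $D$.* Let $s=2/p-1$, so that $|s|=\theta\le1/2$. By homogeneity, $D(y_{n-1},y_n)=d_n^2F_s(x_n)$, where
$$F_s(x)=\tfrac{1+s}2x^2+\tfrac{1-s}2(x+1)^2-x^{\langle1+s\rangle}(x+1)^{\langle1-s\rangle}.$$
We claim that
$$F_s(x)=\frac{1-s^2}2-\frac{s(1-s^2)}6\,\frac x{1+x^2}+O\Big(\frac\theta{1+x^2}\Big).$$
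For $|x|>2$ this follows from the binomial series of $(1+1/x)^{1-s}$. For $|x|\le2$ it holds because $F_0=1/2$ and $\partial_sF_s$ is bounded. By (7) and (8),
$$\sum D(y_{n-1},y_n)=\tfrac{1-s^2}2a^2+O(\theta ab).$$

Apply this formula to the even and odd subsequences of $y$. The first differences of the corresponding subsequences of $z$ have total squared norm $\sum(d_n+d_{n-1})^2=4a^2-b^2$. Their second differences have total squared norm at most $16b^2$. Hence
$$\sum D(y_{n-2},y_n)=\tfrac{1-s^2}2(4a^2-b^2)+O(\theta ab).$$
The sum in the lemma equals $(1+\bar\alpha)\sum D(y_{n-1},y_n)-\bar\alpha\sum D(y_{n-2},y_n)$, which is
$$\tfrac{1-s^2}2\big((1-3\bar\alpha)a^2+\bar\alpha b^2\big)+O(\theta ab).$$
Since $\bar\alpha\ge1/4$, the main term is at least $\frac38\sqrt{C_1}\,\theta ab$. It dominates the error when $C_1$ is large. $\square$

## 3. Main Results

**Theorem 1.** *For every $p_0\in(2,\infty)$ there is $c\in(0,1/3)$ such that, whenever $p_0'\le p\le p_0$, every*
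$$\alpha\in\big(\tfrac13-c\,\theta^2,\ 1\big)$$
*is unstable for $\ell_p$.*

**Proof.** Suppose first that $\alpha>1/3$. By (3), $\operatorname{Re}\hat\Lambda(\xi)<0$ for $\xi=2\pi/P$ with $P$ large. Take $g_n=e^{in\xi}\in\mathbb C=\mathbb R^2$, and let $N$ be multiplication by $e^{X\hat\Lambda(\xi)}$. For large $X$ this is a contraction of $\ell_p^2$, so Lemmas 7 and 8 apply.

It remains to treat $p\ne2$ and $\alpha\le1/3$. We construct two closed curves $g,h$ such that a contraction maps $h$ to $g$, while $e^{-X\Lambda_\alpha}$ approximately maps $g$ to $h$.

*Step 1: a curve of sparse vectors.* Fix a smooth even function $\varphi:\mathbb R\to[0,1/2]$ that vanishes outside $(-2,2)$ and has $\varphi'<0$ on $(0,2)$. Put
$$\gamma(t)=(\varphi(t+1),\varphi(t),\varphi(t-1)).$$
For $|t|\le2$ we have $\gamma'(t)\ne0$, and $\gamma(s)=\gamma(t)$ forces $s=t$. Indeed, if $|t|<2$, the middle coordinate gives $s=\pm t$, and the outer coordinates determine the sign. If $|t|=2$, the nonzero coordinate gives $s\in\{t,0\}$, and the middle one excludes $0$. By compactness, there is $c_0>0$ with
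$$\|\gamma(t)-\gamma(s)\|_\infty\ge c_0\min(|t-s|,1)\qquad(|t|\le2,\ s\in\mathbb R).\tag{9}$$
In particular, $\|\gamma(t)\|_\infty\ge c_0$ for $|t|\le2$.

For small $\tau\in(0,1)$, define $\Psi(\gamma(t))=\min(\varphi(t),\tau)$, and set $\Psi=0$ on $[-\tau,\tau]^3$. Both the supremum and the Lipschitz constant of $\min(\varphi,\tau)$ tend to $0$ with $\tau$. By (9), we can therefore fix $\tau$ so that $\Psi$ is well defined and $\frac1{12}$-Lipschitz for the maximum norm. Extend $\Psi$ to $\mathbb R^3$ with the same constant.

Let $q\ge11$ be a prime, to be fixed in Step 2, and index coordinates by $\mathbb Z/q\mathbb Z$. Define
$$v(t)_j=\sum_{l\in\mathbb Z}\varphi(t-j+lq),\qquad (Ku)_j=(u_j-\tau)_++\Psi(u_{j-1},u_j,u_{j+1}).$$
Then $\|v(t)\|_2\le1$ and $Kv(t)=v(t)$. By (9), $v$ is a smooth bi-Lipschitz embedding of $\mathbb R/q\mathbb Z$ into $\mathbb R^q$. Put
$$\lambda=1-q^{-\theta},\qquad \sigma=(1-\lambda)I+\lambda K .$$
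The map $\sigma$ also fixes every $v(t)$.

Given $u,u'\in\mathbb R^q$, let $S$ consist of the indices within distance $2$ of an index $j$ with $\max(|u_j|,|u'_j|)>\tau$. The vector $Ku-Ku'$ is supported in $S$, and
$$\|Ku-Ku'\|_p\le\tfrac54\|1_S(u-u')\|_p .$$
Let $W_\zeta$ be the diagonal matrix with entries $1$ on $S$ and $q^{-\zeta}$ elsewhere. Outside $S$, we have $\sigma u-\sigma u'=q^{-\theta}(u-u')$. On $S$, its norm is at most $(1+\lambda/4)\|1_S(u-u')\|_p$. Since $\lambda\le\theta\log q$, it follows that
$$\|W_\theta^{-1}(\sigma u-\sigma u')\|_p\le q^{\theta/4}\|u-u'\|_p,\qquad \|\sigma u-\sigma u'\|_p\le q^{\theta/4}\|W_\theta(u-u')\|_p.\tag{10}$$

*Step 2: the contraction.* Consider the matrix
$$U_{jl}=\frac1q\sum_{k=0}^{q-1}e^{2\pi i(k^3-k(j-l))/q}.$$
It multiplies the vector $(e^{-2\pi ikj/q})_j$ by $e^{2\pi ik^3/q}$, so it is unitary. The substitution $k\mapsto-k$ shows that it is real. By Lemma 4, $|U_{jl}|\le2/\sqrt q$.

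Apply Lemma 5 to $UW_\zeta$ if $p>2$. If $p<2$, apply it to $U^TW_\zeta$ and use duality. With $\omega=2(|S|+1)/\sqrt q$, we get
$$\|UW_\theta\|_{p\to p}\le\omega^\theta\quad(p>2),\qquad \|W_\theta U\|_{p\to p}\le\omega^\theta\quad(p<2).\tag{11}$$

Let $R_a$ be the radial retraction onto the $\ell_p^q$ ball of radius $a$. Define
$$\begin{aligned}&h=v,&&g=Uv,&&F=U\circ\sigma\circ R_1&&\text{if }p>2,\\&h=U^{-1}v,&&g=v,&&F=\sigma\circ U\circ R_{q^{\theta/2}}&&\text{if }p<2.\end{aligned}$$
In each case $h(t)$ lies in the relevant ball, because $\|h(t)\|_2\le1$. Thus $F(h(t))=Uh(t)=g(t)$.

Every vector to which $\sigma$ is applied has norm at most $2$ in $\ell_{p_0}^q$. This is clear for $p>2$. For $p<2$, it follows from the Riesz–Thorin bound $\|U\|_{p\to p'}\le(2/\sqrt q)^\theta$. Hence $|S|\le s_0:=10(2/\tau)^{p_0}$ for any two such vectors. Lemma 6(a), (10) and (11) now give
$$\operatorname{Lip}F\le\big(4(s_0+1)q^{-1/4}\big)^\theta .$$
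Fix $q$, depending only on $p_0$, so large that
$$\operatorname{Lip}F\le e^{-\theta}.\tag{12}$$

*Step 3: closing the cycle.* From now on, constants depend only on $p_0$. Let $P\ge2$ be an integer, and assume that
$$0\le1-3\alpha\le P^{-2}.\tag{13}$$
Let $X$ be the smallest integer multiple of $P/(1-\alpha)$ that is at least $3P^3/(2\pi^2(7\alpha-1)q)$. By (2) and (13),
$$X\hat\Lambda(2\pi k/P)\equiv2\pi ik^3/q+O(k^4/P)\pmod{2\pi i\mathbb Z}\qquad(k\in\mathbb Z).$$
The real part of the left side is nonnegative by (3). Hence
$$\big|e^{-X\hat\Lambda(2\pi k/P)}-e^{-2\pi ik^3/q}\big|\le Ck^4/P.\tag{14}$$

Write $g(t)=\sum_k\hat g_ke^{2\pi ikt/q}$. Each $\hat g_k$ is a multiple of $(e^{-2\pi ikj/q})_j$. Therefore $h=U^{-1}g$ has Fourier coefficients $e^{-2\pi ik^3/q}\hat g_k$. Define the real curve
$$\tilde h(t)=\sum_ke^{-X\hat\Lambda(2\pi k/P)}\hat g_ke^{2\pi ikt/q}.$$
The $P$-periodic samples $g_n=g(qn/P)$ satisfy $(e^{-X\Lambda_\alpha}g)_n=\tilde h(qn/P)$. Since $g$ is smooth, (14) gives $\sup_t\|\tilde h'(t)-h'(t)\|_p\le C/P$.

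The curve $h$ is bi-Lipschitz. For large $P$, so is $\tilde h$, and the map $\tilde h(t)\mapsto h(t)-\tilde h(t)$ is $O(1/P)$-Lipschitz. Extend it coordinatewise to a map $H$ on $\ell_p^q$ with $\operatorname{Lip}H\le C_2/P$. Then $N=F\circ(I+H)$ satisfies
$$N(\tilde h(t))=g(t),\qquad \operatorname{Lip}N\le e^{-\theta}(1+C_2/P).$$
Choose $P=\lceil C_3/\theta\rceil$ with $C_3$ sufficiently large. Then $N$ is a contraction. By Lemmas 7 and 8, every $\alpha$ satisfying (13) is unstable. This proves the theorem with $c=1/(12C_3^2)$. $\square$

The next theorem shows that the exponent $2$ in Theorem 1 cannot be lowered.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $B$ be m-accretive on $L_p(\mu)$ with $B^{-1}(0)\ne\emptyset$, and let $f$ be a contraction. In (1), take $A=0$, $\delta_n=0$, $\inf r_n>0$, weights satisfying (ii), and a constant inertia*
$$0\le\alpha<\tfrac13-C_0\theta^2 .$$
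*Then $x_n$ converges strongly to the unique point $z$ with $z=Q(f(z))$.*

**Proof.** Take $C_0=6C_1$. The hypothesis forces $C_1\theta^2<1/18$. Thus Lemma 9 applies, $\alpha<\bar\alpha$, and $p>3/2$. Translate so that $z=0$. Below, $c,C>0$ do not depend on $n$.

For $a,b\in L_p(\mu)$, define
$$\Phi(a,b)=\inf\sum_{n\le0}\langle(\Lambda_{\bar\alpha}u)_n,j_pu_n\rangle,$$
where $u$ ranges over finitely supported sequences with $u_0=a$, $u_{-1}=b$ and $u_n=0$ for $n>0$. Integrating Lemma 9 gives $\Phi\ge0$. Taking all other terms of $u$ to be zero gives $\Phi(a,b)\le C(\|a\|^p+\|b\|^p)$. Appending one term to a sequence shows that
$$\Phi(x_{n+1},x_n)\le\Phi(x_n,x_{n-1})+\langle(\Lambda_{\bar\alpha}x)_{n+1},j_px_{n+1}\rangle .$$
We also have
$$\langle(\Lambda_0x)_{n+1},j_px_{n+1}\rangle=\tfrac1p\|x_{n+1}\|^p-\tfrac1p\|x_n\|^p+D(x_n,x_{n+1}).$$

Put $\kappa=1-\alpha/\bar\alpha>0$, so that $\Lambda_\alpha=(1-\kappa)\Lambda_{\bar\alpha}+\kappa\Lambda_0$. The quantity
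$$V_n=(1-\kappa)\Phi(x_n,x_{n-1})+\tfrac\kappa p\|x_n\|^p+\tfrac\kappa2D(x_{n-1},x_n)$$
is comparable to $\|x_n\|^p+\|x_{n-1}\|^p$, and
$$V_{n+1}-V_n+\tfrac\kappa2\big(D(x_n,x_{n+1})+D(x_{n-1},x_n)\big)\le\langle x_{n+1}-w_n,j_px_{n+1}\rangle.\tag{15}$$

Let
$$R_n=1+\|x_n\|+\|x_{n-1}\|,\qquad t_n=\frac{\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|}{R_n}.$$
The vectors $w_n,y_n,f(x_n),x_{n+1}$ have norm at most $CR_n$. Hence $t_n\le C$, and
$$\|x_{n+1}-w_n\|\le R_nt_n,\quad \|x_{n+1}-y_n\|\le CR_n\beta_n,\quad \|y_n-x_n\|\le CR_n(t_n+\beta_n).\tag{16}$$

Accretivity gives $\langle w_n-y_n,j_py_n\rangle\ge0$, and so
$$\langle x_{n+1}-w_n,j_py_n\rangle\le\beta_n\langle f(x_n)-y_n,j_py_n\rangle .$$
With $m,\nu$ as in Lemma 1, the right side of (15) is therefore at most
$$\beta_n\langle f(x_n)-x_n,j_px_n\rangle+CR_n^p\big(t_n\beta_n^\nu+\beta_nt_n^\nu+\beta_n^{1+\nu}\big).$$
If $\rho<1$ is the Lipschitz constant of $f$, then
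$$\langle f(x_n)-x_n,j_px_n\rangle\le\langle f(0),j_px_n\rangle-(1-\rho)\|x_n\|^p,$$
and $V_n\le C(\|x_n\|^p+R_n^pt_n^\nu)$.

By Lemma 1, the $D$-terms in (15) are at least $cR_n^pt_n^m$. Since $p>3/2$, we have $\nu m/(m-1)>1$. Young's inequality then bounds $t_n\beta_n^\nu+\beta_nt_n^\nu$ by $\varepsilon t_n^m+o(\beta_n)$ for any fixed $\varepsilon>0$. Altogether, for some $c\in(0,1)$,
$$V_{n+1}\le(1-c\beta_n)V_n-cR_n^pt_n^m+\beta_n\langle f(0),j_px_n\rangle+o(\beta_n)R_n^p.\tag{17}$$

We have $R_n^p\le C(1+V_n)$ and $|\langle f(0),j_px_n\rangle|\le CV_n^{1/p'}$. Thus (17) gives $V_{n+1}\le(1-c\beta_n/2)V_n+C\beta_n$ for large $n$, and the iterates are bounded.

Consider any subsequence along which $t_n\to0$. By (16), along it $x_n-y_n\to0$, and the vectors $(w_n-y_n)/r_n\in By_n$ tend to $0$. Let $z_t=J^B_tf(0)$. Since $(f(0)-z_t)/t\in Bz_t$, accretivity gives
$$\limsup\langle f(0)-z_t,j_p(y_n-z_t)\rangle\le0$$
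along the subsequence. By Lemma 2, $z_t\to Qf(0)=0$ as $t\to\infty$. Uniform continuity of $j_p$ on bounded sets yields $\limsup\langle f(0),j_px_n\rangle\le0$ along the same subsequence.

Lemma 3, applied to (17) with $\gamma_n=c\beta_n$ and $\eta_n=ct_n^m$, gives $V_n\to0$. $\square$

Near $p=1$, a different construction gives a much smaller bound.

**Theorem 3.** *There is an absolute constant $C$ such that, for $1<p\le4/3$, every $\alpha<1$ with*
$$\alpha\ge C\sqrt{(p-1)\log\tfrac1{p-1}}$$
*is unstable for $\ell_p$.*

**Proof.** Put $\epsilon=p-1$ and $P=\lfloor(\epsilon\log(1/\epsilon))^{-1/2}\rfloor$. For large $C$, the statement is empty unless $P\ge8$, which we assume. Set
$$\eta=P^{-2},\qquad\kappa=P^{-7\epsilon}.$$
Then $(1-\kappa)P^2\le7\epsilon P^2\log P\le4$. In particular, $\kappa\ge1/2$.

*Step 1: the cycle.* Index the coordinates by pairs $(i,w)$ with $i\in\mathbb Z/P\mathbb Z$ and $3\le w\le P-3$. Their number is $d=P(P-5)$. Let $\chi^{i,w}_n$ be $1$ if $n\in\{i,\dots,i+w-1\}$ modulo $P$, and $0$ otherwise. Put
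$$g=2\chi-\Lambda_\alpha\chi,\qquad u=\chi+\eta g.$$
A direct computation gives
$$g^{i,w}=\chi^{i,w+1}+\chi^{i+1,w-1}+\alpha\chi^{i+1,1}-\alpha\chi^{i+w+1,1}.\tag{18}$$

Write $[t]_a^b$ for the projection of $t$ onto $[a,b]$. Let the nondecreasing functions
$$\Gamma_1(t)=\Big[\frac t\eta\Big]_0^1,\quad\Gamma_2(t)=\Big[\frac{t-1}\eta-1\Big]_0^1,\quad\Gamma_3(t)=\Big[\frac{t-1}\eta-2\Big]_0^\alpha,\quad\Gamma_4(t)=\Big[\frac t\eta\Big]_{-\alpha}^0$$
act coordinatewise. Their sum $\Gamma$ is $P^2$-Lipschitz. The only values of the pair $(\chi,g)$ are
$$(0,-\alpha),\ (0,0),\ (0,1),\ (1,1),\ (1,2),\ (1,2+\alpha).$$
Checking these values shows that $\Gamma_j(u^{i,w})$ is the $j$th term of (18), including its sign. Thus $\Gamma(u_n)=g_n$.

*Step 2: the operator.* Define
$$(L_1x)^{i,w}=x^{i,w-1},\qquad (L_2x)^{i,w}=x^{i-1,w+1},$$
with missing coordinates read as $0$. Let $b$ be the indicator of the coordinates with $w=P-3$. Then $L_1\Gamma_1(u_n)$ agrees with $\chi_n$ except at $w=3$, and $L_2\Gamma_2(u_n)$ agrees with $\chi_n$ except at $w=P-3$. Consequently,
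$$\|2\chi_n-L_1\Gamma_1(u_n)-L_2\Gamma_2(u_n)-b\|_1=6 .$$
Put
$$B_0x=\eta x+\Gamma(x)-\kappa L_1\Gamma_1(x)-\kappa L_2\Gamma_2(x)-b,\qquad e_n=(\Lambda_\alpha u)_n+B_0u_n .$$
Since $\Lambda_\alpha\chi+g=2\chi$, we have
$$\|e_n\|_1\le6+2(1-\kappa)P^2+\eta\|(\Lambda_\alpha g)_n+u_n\|_1\le C_4$$
for an absolute constant $C_4$.

Let $L_3$ be the matrix whose column $(i,w)$ is $e_{i+1}/(\alpha(P-5))$. The vector $\Gamma_3(u_n)$ equals $\alpha$ on the $P-5$ coordinates with $i=n-1$ and vanishes elsewhere. Hence $L_3\Gamma_3(u_n)=e_n$, and the Lipschitz map $B_1=B_0-L_3\Gamma_3$ satisfies
$$(\Lambda_\alpha u)_n+B_1u_n=0.\tag{19}$$
For large $C$, every column of $L_3$ has $\ell_1$ norm at most $1/2\le\kappa$.

*Step 3: accretivity.* Let $h=x-x'$. In each coordinate $k$, write $\Gamma(x_k)-\Gamma(x_k')=a_kh_k$ with $0\le a_k\le P^2$. The increments of the four functions $\Gamma_j$ have the same sign. Also, $\kappa L_1$, $\kappa L_2$ and $L_3$ have norm at most $\kappa$ on $\ell_1^d$. Therefore
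$$\langle B_1x-B_1x',j_ph\rangle\ge\eta\|h\|_p^p+\sum_ka_k|h_k|\big(|h_k|^\epsilon-\kappa\|h\|_\infty^\epsilon\big).$$
A summand can be negative only if $|h_k|<P^{-7}\|h\|_\infty$. These summands total at least $-P^{-3}\|h\|_\infty^p$. Hence
$$\langle B_1x-B_1x',j_ph\rangle\ge\tfrac\eta2\|h\|_p^p .$$

Put $G=I-B_1/M$. The last inequality of Lemma 1 gives
$$\|Gx-Gx'\|_p^p\le\Big(1-\frac{p\eta}{2M}+O(M^{-p})\Big)\|h\|_p^p ,$$
so $G$ is a contraction for large $M$. Equation (19) is now (4), and Lemma 7 applies. $\square$

**Corollary 1.** *For $p_0'\le p\le p_0$,*
$$c(p_0)\,(1-2/p)^2\le\tfrac13-\alpha^*(p)\le C_0\,(1-2/p)^2 .$$
*In particular, $\alpha^*(p)=1/3$ if and only if $p=2$. Moreover, $\alpha^*(p)\to0$ as $p\to1$. These statements remain true if admissibility is tested only on constant steps, or only on steps satisfying (iii).*

**Proof.** The two inequalities follow from Theorems 1 and 2, and the limit follows from Theorem 3. Definition 1 allows both $r_n=r$ and $r_n=r+(-1)^n\varepsilon$. $\square$

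## 4. Applications and Examples

**Example 1.** The experiment in [6] takes place in $\ell_3$, with
$$\alpha_n=0.4,\quad r_n=0.02,\quad\beta_n=\frac1{1000n+1},\quad\delta_n=\frac1{200n},\quad f(x)=\frac x3 .$$
Keep the last four choices and take $A=0$. By Theorem 1, there is $\alpha_0<1/3$ such that, for each constant inertia in $(\alpha_0,1)$, some Lipschitz, strongly accretive $B$ makes (1) fail to converge from an open set of starting pairs.

Thus lowering the inertia from $0.4$ to just below $1/3$ does not guarantee convergence. The failure persists for $r_n=0.02+(-1)^n\varepsilon$ with $\varepsilon$ small. In that case every hypothesis of [6, Theorem 1] other than (i) holds.

**Example 2.** The two-step backward differentiation formula for $\dot x+Bx=0$ is
$$\tfrac32x_{n+1}-2x_n+\tfrac12x_{n-1}+hBx_{n+1}=0 .$$
It is the inertial proximal point method with $\alpha=1/3$ and $r=2h/3$, and it is G-stable in Hilbert spaces [13].

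For every $p\ne2$ and $h>0$, the proofs of Theorem 1 and Lemma 7 give a Lipschitz, strongly accretive $B$ on some $\ell_p^d$ for which this formula has a nonconstant periodic solution. By (5), that solution is locally attracting. Yet every solution of the differential equation tends exponentially to the unique zero of $B$.

## 5. Conclusions

Condition (i) of Pan and Wang cannot be replaced by the Hilbert space rule $\alpha_n\equiv\alpha<1/3$ in any $\ell_p$ with $p\ne2$. When $A=0$ and $\delta_n=0$, it can be replaced by $\alpha<1/3-C_0(1-2/p)^2$, and this quadratic order is optimal as $p\to2$. No positive constant inertia works for all $p\in(1,2)$.

Three questions remain open here. Our constants are far from optimal, so the value of $\alpha^*(3)$ is not determined. Theorem 2 does not treat a nonzero forward operator. We also have no lower bound matching Theorem 3.
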